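\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pz}{\psi^{(0)}}
\newcommand{\ul}[1]{\langle #1\rangle}

\begin{document}
\title{Exact Summation and Generic Divergence of the Portfolio Expansion\\ in a Slowly Varying Analytic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the whole perturbation series of Merton's problem in an incomplete market with one slow factor of speed $\delta$. The utility is bounded above or below, and its relative risk aversion is bounded, bounded away from zero, and has five bounded derivatives in log-wealth. Suppose that the model coefficients are bounded and analytic in a strip, and that the Sharpe ratio and the factor's volatility are bounded away from zero. We prove that, for every correlation in $(-1,1)$ and all sufficiently small $\delta$, an explicit resummation of the series converges to the exact value function and the exact optimal strategy. At zero correlation, analytic continuation then gives the solution for every $\delta>0$. Under local analyticity, a nonzero Sharpe ratio and a moment condition, a truncation yields a strategy whose loss against all admissible strategies is $O(e^{-\kappa/\delta})$. Finally, in every nondegenerate analytic model the series itself diverges for a generic utility with relative risk aversion bounded away from one, and we find the sharp factorial rate.
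\end{abstract}

\section{Introduction}

Merton \cite{Me} solved the continuous-time portfolio problem for constant returns and volatilities. When these are driven by a factor that cannot be traded, the Hamilton--Jacobi--Bellman (HJB) equation can be linearized for power utility \cite{Za}, but for general utility one has to rely on approximations. Fouque, Sircar and Zariphopoulou \cite{FSZ} proposed to expand the solution in the time scales of the factors.

We work with the slow factor model of Fouque and Hu \cite{FH}:
\begin{equation}\label{model}
\ud S_t=\mu(Z_t)S_t\ud t+\sigma(Z_t)S_t\ud W_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\ud W^Z_t .
\end{equation}
Here $W^Z=\rho W+\sqrt{1-\rho^2}\,W^\perp$, the Brownian motions $W,W^\perp$ are independent, and $|\rho|<1$. The coefficients are continuous, $\sigma>0$, and the interest rate is zero. Write $\lambda=\mu/\sigma$ for the Sharpe ratio and $\mc M=\frac12g^2\partial_z^2+c\partial_z$. An investor holding the amount $\pi_t$ in the stock has wealth $\ud X^\pi_t=\pi_t\ud S_t/S_t$. The value function is
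\[
V^\delta(t,x,z)=\sup_\pi\EE\left[U(X^\pi_T)\mid X^\pi_t=x,\ Z_t=z\right],
\]
where $\pi$ ranges over all predictable $S$-integrable strategies with $X^\pi\ge0$. We describe a feedback strategy by the volatility $\theta=\sigma\pi/x$ that it gives to wealth.

Matching powers of $\sqrt\delta$ in the HJB equation produces formal series for the value and the optimal $\theta$:
\begin{equation}\label{series}
V^\delta\sim\sum_{n\ge0}\delta^{n/2}v^{(n)},\qquad \theta^\delta\sim\sum_{n\ge0}\delta^{n/2}\theta^{(n)} .
\end{equation}
The leading terms solve Merton's problem with the Sharpe ratio frozen at $\lambda(z)$. Each further term is obtained from a one-dimensional heat equation in which $z$ is a parameter.

Fouque and Hu \cite{FH} proved that the frozen Merton strategy earns $v^{(0)}+\sqrt\delta v^{(1)}+O(\delta)$, and that it is optimal to order $\sqrt\delta$ within certain families of strategies. For general utility they left open both optimality among all strategies and the convergence of the optimal strategy as $\delta\to0$. Fouque, Hu and Sircar \cite{FHS} then proved $V^\delta=v^{(0)}+\sqrt\delta v^{(1)}+O(\delta)$ for bounded coefficients and a Sharpe ratio bounded away from zero, and also treated a fast factor. Second order expansions under perturbations of the market price of risk are given in \cite{LMZ,MS}.

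These results stop at a fixed order, so they do not determine the solution for any given $\delta>0$. We ask whether the whole series does. The perturbation is called regular in \cite{FSZ,FH}, and in the solvable example of \cite{FH} the series indeed converges. We show that this is exceptional, and that the exact solution can nevertheless be recovered.

The coefficients in \eqref{series} are polynomials in the correlation, of the form
\begin{equation}\label{double}
v^{(n)}=\sum_{j+2k=n}\rho^jv_{j,k},\qquad \theta^{(n)}=\sum_{j+2k=n}\rho^j\theta_{j,k}.
\end{equation}
Our main result uses the conditions on the utility and the model described in the abstract. They are stated precisely in Section~\ref{sec_assump}.

\begin{theo}\label{thm_sum}
Under Assumptions \ref{ass_U} and \ref{ass_global}, for every $\rho_0\in(0,1)$ there are $\delta_0,L,C>0$ such that the following holds for $0<\delta<\delta_0$, $|\rho|<\rho_0$ and all $(t,x,z)$.
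\begin{enumerate}[(i)]
\item For each $j$, the series $B_j(u)=\sum_kv_{j,k}u^k/k!$ converges near $u=0$ and continues analytically along $[0,\infty)$. Moreover,
\begin{equation}\label{borel}
V^\delta=\sum_{j=0}^\infty(\rho\sqrt\delta)^j\int_0^\infty e^{-u}B_j(\delta u)\ud u ,
\end{equation}
and the $j$th term is bounded by $C|U(x)|(|\rho|/\rho_0)^j$.
\item With ${m\brack k}$ the unsigned Stirling numbers of the first kind, $V^\delta$ is the convergent iterated series
\begin{equation}\label{factorial}
V^\delta=\sum_{j=0}^\infty(\rho\sqrt\delta)^j\sum_{m=0}^\infty\frac{\delta^m}{\prod_{i=1}^m(1+iL\delta)}\sum_{k=0}^m{m\brack k}L^{m-k}v_{j,k}.
\end{equation}
\item There is an optimal feedback strategy $\pi^*=x\theta^\delta/\sigma$. Statements (i) and (ii) hold for $\theta^\delta$, with $\theta_{j,k}$ in place of $v_{j,k}$ and $1$ in place of $|U(x)|$.
\end{enumerate}
\end{theo}

\begin{rem}
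The utility need not be analytic: seven derivatives, the number used in \cite{FH} for the first correction, suffice for the whole series. Under the same assumptions, Theorem \ref{thm_cont} shows that the solution remains analytic in $\delta$ as long as $\theta^\delta$ stays away from zero. When $\rho=0$ this holds for all $\delta>0$, so the slow expansion determines the solution even for a fast factor.
\end{rem}

The second result needs analyticity only near the current state $z_0$. Let $\mc U$ be the set of utilities satisfying Assumption \ref{ass_U} whose relative risk aversion is bounded away from $1$. It is an open subset of a Banach space; see Section~\ref{sec_assump}.

\begin{theo}\label{thm_local}
Let Assumption \ref{ass_local}(i) hold. Fix $\rho$, $t<T$ and $x>0$, and evaluate all functions at $(t,x,z_0)$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass_U}, $|v^{(n)}|+|\theta^{(n)}|\le C^{n+1}\sqrt{n!}$ for all $n$.
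\item Under Assumptions \ref{ass_U} and \ref{ass_local}(ii), there is $\kappa>0$ such that, for small $\delta$ and $N=\lfloor\kappa/\delta\rfloor$,
\[
\Big|V^\delta-\sum_{n\le N}\delta^{n/2}v^{(n)}\Big|\le Ce^{-\kappa/\delta},\qquad
0\le V^\delta-\EE\, U(X_T^{\pi^N})\le Ce^{-\kappa/\delta}.
\]
The strategy $\pi^N$, given in \eqref{piN}, is built from the terms of order at most $N$.
\item If $\lambda'(z_0)g(z_0)\ne0$, the utilities for which
\begin{equation}\label{sharp}
\limsup_{n\to\infty}\big(|v^{(n)}|/\sqrt{n!}\big)^{1/n}>0
\end{equation}
are dense in $\mc U$. Those for which $\sum_n\delta^{n/2}v^{(n)}$ converges for some $\delta>0$ form a meagre subset of $\mc U$.
\end{enumerate}
\end{theo}

The closest results on divergent expansions that we know concern other problems. Lewis and Pirjol \cite{LP} proved divergence of the short-maturity expansion in the uncorrelated log-normal SABR model, using an explicit pricing formula. Borel summability is studied for the heat equation in \cite{LMS}, and for a class of nonlinear evolution equations in \cite{CT}. Analyticity of the value function in wealth is studied in \cite{MSZ}.

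We borrow three classical methods: Nagumo's norms combined with majorant series, as in \cite{CRSS}; the summability criterion of Nevanlinna and Sokal \cite{Ne,So}; and the use of potential theory to prove generic divergence, as in P\'erez-Marco \cite{PM}. The main obstacle is that the criterion requires a solution for complex $\delta$ with argument up to $\pm\pi/2$, whereas for $\rho\ne0$ the equation loses parabolicity before that. We overcome it by treating $\rho\sqrt\delta$ as a second complex variable. This is the reason for the order of summation in \eqref{borel}.

\medskip
\noindent{\bf Organization of the paper.} Section \ref{sec_prelim} gives the assumptions and rewrites the HJB equation. Section \ref{sec_growth} estimates the coefficients and proves Theorem \ref{thm_local}(i)--(ii), and Section \ref{sec_div} proves part (iii). Theorem \ref{thm_sum} and the continuation in $\delta$ are proved in Section \ref{sec_sum}. Two examples follow in Section \ref{sec_ex}, and Section \ref{sec_concl} lists what remains open. Two linear estimates are proved in the appendices.

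\section{Preliminaries and Assumptions}\label{sec_prelim}

Throughout, $\tau=T-t$, $y=\log x$, $\eps=\sqrt\delta$ and $a=\rho\eps$. The letter $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends neither on $\delta$ nor on the order of expansion.

\subsection{Assumptions on the Utility and the Factor}\label{sec_assump}

Put $\psi_U(y)=-\log U'(e^y)$. Then $\psi_U'(y)$ is the relative risk aversion at wealth $e^y$.

\begin{assump}\label{ass_U}
\begin{enumerate}[(i)]
\item $U\in C^7(0,\infty)$, $U'>0$, $\psi_U'\in C^5_b(\RR)$ and $\inf\psi_U'>0$.
\item $U$ is bounded below or above. We normalize it by $U(x_*)=0$, with $x_*=0$ or $x_*=\infty$ respectively.
\end{enumerate}
\end{assump}

This includes all power utilities other than the logarithm. It includes the averages of powers in \cite{FH}, since for them $-\psi_U$ is the log-Laplace transform of a measure with compact support in $(-\infty,0)$.

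Let $I=(U')^{-1}$ and $\widetilde U(q)=\sup_x\{U(x)-xq\}$. Since $\psi_U$ is bi-Lipschitz and $U(x)=\int_{x_*}^xU'$,
\begin{equation}\label{Ugrowth}
xU'(x)\le C|U(x)|,\qquad |U(x)|+|\widetilde U(x)|\le C(x^C+x^{-C}).
\end{equation}
Let $\mc B$ be the Banach space of complex functions on $\RR$ with norm $|\chi(0)|+\|\chi'\|_{C_b^5}$. Through $U\mapsto\psi_U$, we identify $\mc U$ with an open set of real functions in $\mc B$. It has two convex components, $\{0<\inf\chi'\le\sup\chi'<1\}$ and $\{\inf\chi'>1\}$.

\begin{assump}\label{ass_local}
\begin{enumerate}[(i)]
\item The functions $\lambda,g,c$ are real analytic near $z_0$, and $\lambda(z_0)\neq0$.
\item The equation for $Z$ with $Z_0=z_0$ has a unique strong solution, and for every $k>0$,
\[
\limsup_{\delta\to0}\EE\exp\Big(k\int_0^T\lambda^2(Z_t)\ud t\Big)<\infty .
\]
\end{enumerate}
\end{assump}

\begin{assump}\label{ass_global}
The functions $\lambda,g,c$ extend to bounded holomorphic functions on a strip around $\RR$. Moreover, $\inf_\RR\lambda>0$ and $\inf_\RR g>0$.
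\end{assump}

\subsection{The Equation for the Marginal Value}

The HJB equation is $\mc Hv=0$, $v(T,x,z)=U(x)$, where
\[
\mc Hv=v_t+\delta\mc Mv-\frac{(\lambda v_x+agv_{xz})^2}{2v_{xx}} .
\]
We take $\psi=-\log v_x$ as the unknown. For a function $\psi(\tau,y,z)$, define
\begin{equation}\label{vtheta}
v[\psi](t,x,z)=\int_{x_*}^xe^{-\psi(T-t,\log x',z)}\ud x',\qquad
\theta=\theta[\psi]=\frac{\lambda-ag\psi_z}{\psi_y},\qquad K=\tfrac12\theta^2\psi_y,
\end{equation}
and
\begin{align}
\mc N[\psi]&=-\partial_yK+(\psi_y-1)K+\delta\big(\mc M\psi-\tfrac12g^2\psi_z^2\big)\label{Ndiv}\\
&=\tfrac12\theta^2\psi_{yy}+ag\theta\psi_{yz}+\tfrac12\theta^2\psi_y(\psi_y-1)+\delta\big(\mc M\psi-\tfrac12g^2\psi_z^2\big).\label{Nnondiv}
\end{align}
The problem to be solved is
\begin{equation}\label{main}
\mc R[\psi]:=\psi_\tau-\mc N[\psi]=0,\qquad \psi(0,y,z)=\psi_U(y).
\end{equation}

Let $J$ be a closed interval on which $\lambda,g,c$ are bounded. A real $C^{1,2}$ function $\psi$ on $[0,T]\times\RR\times J$ with initial value $\psi_U$ is called \emph{regular on $J$} if $\inf\psi_y>0$ and if $\psi-\psi_U$, $\psi_\tau$ and the first and second $(y,z)$-derivatives of $\psi$ are bounded.

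\begin{lem}\label{lem_ver}
Let Assumption \ref{ass_U} hold, let $\psi$ be regular on $J$, and put $v=v[\psi]$.
\begin{enumerate}[(i)]
\item We have $|v|\le e^{\sup|\psi-\psi_U|}|U|$ and $\mc Hv=\int_{x_*}^xe^{-\psi}\mc R[\psi]\ud x'$.
\item Let $X$ be the wealth generated by $\pi=x\theta[\psi]/\sigma$. While $Z$ stays in $J$, the process $v(t,X_t,Z_t)$ has drift $\mc Hv$, and $\widehat Y_t=v_x(t,X_t,Z_t)$ satisfies
\[
\ud\widehat Y/\widehat Y=\mc R[\psi]\ud t-\lambda\ud W-\nu\ud W^\perp,\qquad \nu=\eps\sqrt{1-\rho^2}\,g\psi_z .
\]
\item If Assumption \ref{ass_global} holds, $J=\RR$ and $\mc R[\psi]=0$, then $V^\delta=v$ and $\pi$ is optimal.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The bound is immediate. Since $xv_{xx}=-\psi_yv_x$ and $v_{xz}=-\psi_zv_x$, we have $\mc Hv=v_t+\delta\mc Mv+xv_xK$. Differentiation gives $\partial_x\mc Hv=e^{-\psi}\mc R[\psi]$. By \eqref{Ugrowth}, $\mc Hv=O(|U(x)|)$, so it vanishes at $x_*$.

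(ii) The function $\theta$ is bounded and Lipschitz in $y$. Hence $\ud\log X=(\lambda\theta-\frac12\theta^2)\ud t+\theta\ud W$ has a unique solution, and $\sup_tX_t^{\pm1}$ has moments of every order. The first claim holds because $\pi$ is the maximizer in the HJB operator applied to $v$. The martingale part of $\psi(T-t,\log X_t,Z_t)$ is
\[
\theta\psi_y\ud W+\eps g\psi_z\ud W^Z=\lambda\ud W+\nu\ud W^\perp .
\]
By \eqref{Nnondiv} and $\theta\psi_y=\lambda-ag\psi_z$, its drift is $-\mc R[\psi]+\frac12(\lambda^2+\nu^2)$. Exponentiating gives the second claim.

(iii) By (i), (ii) and \eqref{Ugrowth}, $v(t,X_t,Z_t)$ is a martingale, so $v(t,x,z)=\EE U(X_T)$. The product $X\widehat Y$ is a martingale, and $\widehat Y_T=U'(X_T)$. For any admissible wealth $X'$, the product $X'\widehat Y$ is a nonnegative local martingale. Concavity gives $\EE U(X'_T)\le\EE U(X_T)+\EE[\widehat Y_T(X'_T-X_T)]\le\EE U(X_T)$.
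\end{proof}

\subsection{Merton Problem with Complex Coefficients}

For $a=\delta=0$, equation \eqref{main} becomes
\begin{equation}\label{frozen}
\psi_\tau=\tfrac12\lambda^2\big(\psi_{yy}/\psi_y^2+1-1/\psi_y\big).
\end{equation}
For real $\lambda\ne0$ it is solved by the heat transformation of \cite{KZ}, also used in \cite{FH}. Put
\[
H(\tau,\xi)=\EE\, I\big(\exp(-\xi-\lambda W_\tau+\tfrac12\lambda^2\tau)\big),\qquad\text{so that}\qquad H_\tau=\tfrac12\lambda^2(H_{\xi\xi}-H_\xi),
\]
and define $\pz$ by $H(\tau,\pz(\tau,y))=e^y$. Implicit differentiation gives \eqref{frozen}. The inequalities $H_\xi\ge H/C$ and $|\partial_\xi^jH|\le CH$, $j\le6$, hold at $\tau=0$ and are preserved by the expectation. Also, $\log H(\tau,\cdot)-\log H(0,\cdot)$ is bounded, because $\log H(0,\cdot)$ is Lipschitz. Thus, uniformly in $\tau$, $\pz-\psi_U$ is bounded, $\pz_y\ge1/C$, and $\pz_y$ is bounded in $C^5_b$.

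Let $\mc E$ be the space of continuous complex functions $f(\tau,y)$ on $[0,T]\times\RR$ for which
\[
[f]_\Lambda=\sup_\tau e^{-\Lambda\tau}\|f(\tau,\cdot)\|_{C_b^{3+1/2}},\qquad\Lambda\ge0,
\]
is finite. We choose a submultiplicative H\"older norm, so $(\mc E,[\cdot]_0)$ is a Banach algebra. Let $\mc D$ be the Banach space of functions $\phi$ with $\phi(0,\cdot)=0$ and $\phi,\phi_y,\phi_{yy},\phi_\tau\in\mc E$. Denote by $\mc L$ the linearization of $\mc R$ at $\pz$ for $a=\delta=0$.

\begin{lem}\label{lem_holder}
The operator $\mc L:\mc D\to\mc E$ is an isomorphism, and for all $\Lambda\ge1$,
\begin{equation}\label{holder}
\Lambda[\phi]_\Lambda+\sqrt\Lambda\,[\phi_y]_\Lambda+[\phi_{yy}]_\Lambda+[\phi_\tau]_\Lambda\le C[\mc L\phi]_\Lambda .
\end{equation}
\end{lem}

The proof is in Appendix \ref{app_holder}.

\begin{prop}\label{prop_frozen}
Under Assumptions \ref{ass_U} and \ref{ass_local}(i), there is $r>0$ with the following property. For complex $z$ and $\chi\in\mc B$ with $|z-z_0|<r$ and $\|\chi-\psi_U\|_{\mc B}<r$, equation \eqref{frozen} with $\lambda=\lambda(z)$ and initial value $\chi$ has a solution $\pz$ such that:
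\begin{enumerate}[(i)]
\item $(z,\chi)\mapsto\pz-\chi\in\mc D$ is bounded and holomorphic, and $\re\pz_y\ge1/C$;
\item Lemma \ref{lem_holder} holds uniformly in $(z,\chi)$;
\item for real data, $\pz$ is the solution constructed above.
\end{enumerate}
Under Assumption \ref{ass_global}, $r$ and the constants can be chosen independently of $z_0\in\RR$.
\end{prop}

\begin{proof}
The residual of $\chi+\phi$ in \eqref{frozen} is an $\mc E$-valued holomorphic function of $(\phi,\lambda^2,\chi)$ near the real solution. Its derivative in $\phi$ is $\mc L$, so the implicit function theorem gives (i). For small $r$, the coefficients of $\mc L$ change by small elements of $\mc E$. These changes are absorbed by the left side of \eqref{holder}, which gives (ii). For real data the solution is real, by local uniqueness, and (iii) follows from the maximum principle. Under Assumption \ref{ass_global}, $\lambda^2(\RR)$ is relatively compact in $(0,\infty)$ and $\lambda$ is Lipschitz on a smaller strip. This gives the uniformity.
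\end{proof}

We decrease $r$, if necessary, so that $\lambda,g,c$ are bounded and holomorphic on $|z-z_0|<r$.

\section{Growth of the Coefficients and Optimal Truncation}\label{sec_growth}

In this section Assumptions \ref{ass_U} and \ref{ass_local}(i) hold. Under Assumption \ref{ass_global}, the estimates of Section \ref{sec_coef} are uniform in $z_0$.

\subsection{Estimates of the Formal Solution}\label{sec_coef}

\begin{prop}\label{prop_gevrey}
Equation \eqref{main} has a unique formal solution $\pz+\sum_{n\ge1}\eps^n\psi^{(n)}$ with $\psi^{(n)}\in\mc D$ holomorphic in $z$. It has the form $\psi^{(n)}=\sum_{j+2k=n}\rho^j\psi_{j,k}$. There is $A_0$ such that, for complex $|\rho|\le1$ and $|z-z_0|\le r/2$,
\begin{equation}\label{gevrey}
\|\psi^{(n)}\|_{\mc D}\le A_0^n\sqrt{n!},\qquad n\ge1.
\end{equation}
The same holds uniformly for the initial values $\chi$ of Proposition \ref{prop_frozen}, and $\psi^{(n)}$ is holomorphic in $\chi$.
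\end{prop}

\begin{proof}
Write $\psi=\pz+\phi$, and put
\[
P=(\phi_y,\phi_{yy}),\qquad Q=(\eps,\ \eps\psi_z,\ \eps\psi_{yz},\ \eps^2\psi_{zz}).
\]
By \eqref{Nnondiv}, $\mc N[\psi]$ is a polynomial in $\psi_y$, $1/\psi_y$, $\psi_{yy}$, $Q$ and $\rho,\lambda,g,c$. For $Q=0$ it reduces to the right side of \eqref{frozen}. Expanding $1/\psi_y$ in a geometric series turns \eqref{main} into
\begin{equation}\label{rec}
\mc L\phi=\sum_{|\alpha|\ge2\ \text{or}\ |\beta|\ge1}c_{\alpha\beta}P^\alpha Q^\beta,\qquad [c_{\alpha\beta}]_0\le C^{|\alpha|+|\beta|},
\end{equation}
with coefficients holomorphic in $(z,\chi)$. The coefficient of $\eps^n$ on the right involves only $\pz,\dots,\psi^{(n-1)}$. This gives existence, uniqueness and holomorphy. The same recursion in powers of $a$ and $\delta$ gives the $\psi_{j,k}$.

For $\mc E$-valued holomorphic functions of $z$, introduce the norms
\[
\|f\|_n=\sup_{|z-z_0|<r}\big(1-|z-z_0|/r\big)^n\,[f(z)]_n .
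\]
The index $n$ enters both the Nagumo weight and the exponential weight in time. We have
\begin{equation}\label{nagumo}
\|fh\|_{m+n}\le\|f\|_m\|h\|_n,\qquad \|f_z\|_{n+1}\le e(n+1)r^{-1}\|f\|_n .
\end{equation}
The second inequality is Cauchy's estimate on the disc of radius $(r-|z-z_0|)/(n+1)$ about $z$. Set $m_{-1}=0$, $m_0=1$, and for $n\ge1$,
\[
m_n=\frac{1}{\sqrt{n!}}\Big(n\|\psi^{(n)}\|_n+\sqrt n\,\|\psi^{(n)}_y\|_n+\|\psi^{(n)}_{yy}\|_n+\|\psi^{(n)}_\tau\|_n\Big).
\]
Let $P_n,Q_n$ be the coefficients of $\eps^n$ in $P,Q$. By \eqref{nagumo},
\[
\|\psi_z^{(n-1)}\|_n+\|\psi_{yz}^{(n-1)}\|_n\le C\sqrt n\sqrt{(n-1)!}\,m_{n-1},\qquad
\|\psi_{zz}^{(n-2)}\|_n\le Cn\sqrt{(n-2)!}\,m_{n-2},
\]
for $n\ge1$ and $n\ge2$ respectively. Hence
\[
\|P_n\|_n\le\sqrt{n!}\,m_n,\qquad \|Q_n\|_n\le C\sqrt{n!}\,(m_{n-1}+m_{n-2}).
\]
Apply \eqref{holder} with $\Lambda=n$ to the coefficient of $\eps^n$ in \eqref{rec}. Use \eqref{nagumo} and $n_1!\cdots n_l!\le(n_1+\dots+n_l)!$ to estimate the products. It follows that $M=\sum_{n\ge1}m_n\eps^n$ is dominated, coefficient by coefficient, by
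\[
\Gamma(\eps,M)=C\sum_{|\alpha|\ge2\ \text{or}\ |\beta|\ge1}(CM)^{|\alpha|}\big(C(\eps+\eps^2)(1+M)\big)^{|\beta|}.
\]
The function $\Gamma$ is holomorphic near $(0,0)$, has nonnegative coefficients, and satisfies $\Gamma(0,0)=\Gamma_M(0,0)=0$. So $M^*=\Gamma(\eps,M^*)$ has a convergent solution with $M^*(0)=0$. By induction its coefficients dominate the $m_n$. Thus $m_n\le C^n$, and removing the weights costs a factor $(2e^T)^n$.
\end{proof}

Substituting the formal solution in \eqref{vtheta} gives series $\sum\eps^nv^{(n)}$ and $\sum\eps^n\theta^{(n)}$ of the form \eqref{double}, with $v^{(n)}=O(|U|)$. The computation in Lemma \ref{lem_ver}(i) applies order by order, so the first series formally solves the HJB equation. For $n\ge1$, the equation for $v^{(n)}$ is a heat equation with constant drift and a source in the variable $\xi=\pz$. It has at most one solution of power growth in $x$ and $1/x$. These are therefore the series \eqref{series} of \cite{FSZ,FH}.

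Put $\psi^N=\sum_{n\le N}\eps^n\psi^{(n)}$.

\begin{lem}\label{lem_trunc}
There is $A\ge2$ such that the following holds for $N\ge1$ and complex $\rho,z,\eps$ with $|\rho|\le1$, $|z-z_0|\le r/4$ and $\omega:=A\sqrt N|\eps|\le1$. We have $\|\psi^N-\pz\|_{\mc D}\le C|\eps|$, $\re\psi^N_y\ge1/C$, and
\begin{equation}\label{trunc}
\big[\mc R[\psi^N]\big]_0+\Big|\theta[\psi^N]-\sum_{n\le N}\eps^n\theta^{(n)}\Big|+\frac1{|U|}\Big|v[\psi^N]-\sum_{n\le N}\eps^nv^{(n)}\Big|\le C\omega^{N+1}.
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{coef}
|\theta^{(n)}|+|v^{(n)}|/|U|\le C(A\sqrt n/2)^n .
\end{equation}
\end{lem}

\begin{proof}
For $1\le n\le N$ we have $\sqrt{n!}\le N^{(n-1)/2}$. Let $A\ge4A_0$ and $|\eps|\le2/(A\sqrt N)$. Then \eqref{gevrey} gives
\[
\|\psi^N-\pz\|_{\mc D}\le2A_0|\eps|\le4A_0/A,\qquad |z-z_0|\le r/2 .
\]
For large $A$ this implies $\re\psi_y^N\ge1/C$. Cauchy's estimates bound the $z$-derivatives on $|z-z_0|\le r/4$. Hence $\mc R[\psi^N]$, $\theta[\psi^N]$ and $v[\psi^N]/|U|$ are holomorphic in this disc of $\eps$, and bounded independently of $N$. Their Taylor coefficients of order $n\le N$ are $0$, $\theta^{(n)}$ and $v^{(n)}/|U|$. For every $n$, their coefficients of order $n$ are at most $C(A\sqrt N/2)^n$. Summing over $n>N$ gives \eqref{trunc}, and taking $N=n$ gives \eqref{coef}.
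\end{proof}

\subsection{Proof of Theorem \ref{thm_local}(i)--(ii)}

Part (i) follows from \eqref{coef} and $n^n\le e^nn!$.

For (ii) we may take $t=0$. Let $J=[z_0-r/4,z_0+r/4]$, and let $T_1$ be the minimum of $T$ and the first time $Z$ reaches $\partial J$. By the exponential martingale inequality, we can fix $0<\kappa\le(eA)^{-2}$ such that
\begin{equation}\label{exit}
\mathbb P(T_1<T)\le2e^{-2\kappa/\delta}
\end{equation}
for small $\delta$. Take $N=\lfloor\kappa/\delta\rfloor$. Then $\omega^{N+1}\le e^{-\kappa/\delta}$, and $\psi^N$ is regular on $J$ with bounds independent of $\delta$. Define
\begin{equation}\label{piN}
\pi^N_t=\frac{X_t}{\sigma(Z_t)}\,\theta[\psi^N](T-t,\log X_t,Z_t)\,\mathbf 1_{\{t\le T_1\}},
\end{equation}
where $X$ is the resulting wealth. With $\widehat Y$ and $\nu$ as in Lemma \ref{lem_ver}(ii), let
\[
\ud Y/Y=-\lambda(Z_t)\ud W-\nu\mathbf 1_{\{t\le T_1\}}\ud W^\perp,\qquad Y_0=\widehat Y_0 .
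\]
Since $\theta[\psi^N]$ and $\nu$ are bounded, Assumption \ref{ass_local}(ii) implies that each moment of $\sup_tX_t^{\pm1}$ and of $Y_T^{\pm1}$ is bounded as $\delta\to0$. By Novikov's criterion, $XY$ is a martingale. Any admissible wealth $X'$ satisfies $\EE[X_T'Y_T]\le xY_0=\EE[X_TY_T]$. Therefore
\[
0\le V^\delta-\EE U(X_T)\le\EE\,\Delta,\qquad \Delta=\widetilde U(Y_T)+X_TY_T-U(X_T).
\]
On $\{T_1=T\}$, Lemma \ref{lem_ver}(ii) gives $U'(X_T)=Y_T\exp\int_0^T\mc R[\psi^N]\ud t$. On this event, concavity, \eqref{trunc} and $\inf\psi_U'>0$ yield
\[
\Delta\le\big(U'(X_T)-Y_T\big)\big(I(Y_T)-X_T\big)\le Ce^{-2\kappa/\delta}X_TY_T .
\]
On $\{T_1<T\}$ we use \eqref{Ugrowth}, \eqref{exit} and the Cauchy--Schwarz inequality. Together these give $\EE\Delta\le Ce^{-\kappa/\delta}$.

It remains to compare $\EE U(X_T)$ with the partial sum. By Lemma \ref{lem_ver} and \eqref{trunc}, the drift of $v[\psi^N](t,X_t,Z_t)$ before $T_1$ is bounded by $Ce^{-\kappa/\delta}|U(X_t)|$. The value of this process at $T_1$ is bounded by $C|U(X_T)|$, and it equals $U(X_T)$ on $\{T_1=T\}$. Thus $|\EE U(X_T)-v[\psi^N](0,x,z_0)|\le Ce^{-\kappa/\delta}$, and \eqref{trunc} completes the proof.\qed

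\section{Generic Divergence: Proof of Theorem \ref{thm_local}(iii)}\label{sec_div}

Fix a component of $\mc U$, and regard the number $v^{(n)}(t,x,z_0)$ as a function $v^{(n)}(\chi)$ of the initial value $\chi=\psi_U$. Near each point of $\mc U$, the integral of $|e^{-\chi(\log x')}|$ between $x_*$ and $x$ is bounded. Hence Proposition \ref{prop_gevrey} and the proof of \eqref{coef} show that every point of $\mc U$ has a complex neighbourhood on which all the $v^{(n)}$ are holomorphic and
\begin{equation}\label{locunif}
|v^{(n)}(\chi)|\le C^{n+1}\sqrt{n!}.
\end{equation}

\subsection{Linearization at a Power Utility}

Choose a power utility $\chi_*(y)=\gamma y$ in the given component.

\begin{lem}\label{lem_lin}
There is a real $f\in\mc B$ with $\limsup_n\big(|Dv^{(n)}(\chi_*)f|/\sqrt{n!}\big)^{1/n}>0$.
\end{lem}

\begin{proof}
At $\chi_*$, the recursion \eqref{rec} shows that the formal series $\theta=\sum\eps^n\theta^{(n)}$ does not depend on $y$, and $\theta^{(0)}=\lambda/\gamma$. Differentiate the formal HJB equation in the direction $e^{iky}$, $k\in\RR$, and put $\zeta=1-\gamma+ik$. The derivative $\dot v=\sum\eps^n\dot v^{(n)}$ solves
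\[
\dot v_\tau=\tfrac12\theta^2(\dot v_{yy}-\dot v_y)+\theta(\lambda\dot v_y+\rho\eps g\dot v_{yz})+\eps^2\mc M\dot v,\qquad \dot v|_{\tau=0}=-e^{\zeta y}/\zeta .
\]
Its coefficients are $O(|U|)$. By uniqueness at each order, $\dot v=-\zeta^{-1}e^{\zeta y+\Phi}$, where $\Phi=\sum\eps^n\Phi_n(\tau,z;\zeta)$ vanishes at $\tau=0$ and
\[
\Phi_\tau=\tfrac12\theta^2\zeta(\zeta-1)+\theta\lambda\zeta+\rho\eps g\theta\zeta\,\Phi_z+\eps^2\big(\mc M\Phi+\tfrac12g^2\Phi_z^2\big).
\]
By induction, $\Phi_n$ is a polynomial in $\zeta$ of degree at most $n+2$. Omitting lower powers of $\zeta$,
\[
\Phi_0=\frac{\lambda^2\tau}{2\gamma^2}\zeta^2+\cdots,\qquad
\Phi_1=\frac{\rho g\lambda^2\lambda'\tau^2}{2\gamma^3}\zeta^3+\cdots .
\]
If $\rho=0$, all odd terms vanish and
\[
\Phi_2=\frac{(g\lambda\lambda')^2\tau^3}{6\gamma^4}\zeta^4+\cdots .
\]
Set $i_0=1$ if $\rho\ne0$ and $i_0=2$ if $\rho=0$. Let $b\ne0$ be the displayed leading coefficient of $\Phi_{i_0}$.

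We have $\dot v^{(n)}=-\zeta^{-1}x^\zeta e^{\Phi_0}p_n(\zeta)$, where $p_n$ is the coefficient of $\eps^n$ in $\exp\sum_{i\ge1}\eps^i\Phi_i$. A product of $l$ factors $\Phi_i$ whose indices add up to $n$ has degree at most $n+2l$. For even $n$, the largest possible $l$ is $n/i_0$, and it occurs only in $\Phi_{i_0}^l/l!$. For this $l$, therefore, $p_n$ has degree $n+2l$ and leading coefficient $b^l/l!$.

By Chebyshev's theorem, a monic polynomial of degree $d$ has maximum modulus at least $(h/2)^d$ on $[-h,h]$. Since $l!\le n^l$, we obtain
\[
\max_{|k|\le\sqrt n}|p_n(1-\gamma+ik)|\ge\frac{|b|^l}{l!}\Big(\frac{\sqrt n}2\Big)^{n+2l}\ge C^{-n}n^{n/2}.
\]
For $|k|\le\sqrt n$ we also have $|\zeta^{-1}x^\zeta e^{\Phi_0}|\ge C^{-n}$ and $\|e^{iky}\|_{\mc B}\le Cn^3$. Taking real and imaginary parts, the norm of $Dv^{(n)}(\chi_*)$ on the real functions in $\mc B$ is at least $C_1^{-n}\sqrt{n!}$ for even $n\ge2$ and some $C_1$. The uniform boundedness principle, applied to $(2C_1)^nDv^{(n)}(\chi_*)/\sqrt{n!}$, provides $f$.
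\end{proof}

\subsection{Passage to the Nonlinear Problem}

Scale $f$ so that $\chi_*+f$ lies in the given component, and let $\chi$ be any point of that component. By convexity, the curve
\[
\chi^\eta=(1-\eta)\chi_*+\eta(1-\eta)(\chi_*+f)+\eta^2\chi,\qquad0\le\eta\le1,
\]
stays in it. The curve leaves $\chi_*$ with velocity $f$ and ends at $\chi$. By \eqref{locunif} and compactness, the functions $F_n(\eta)=v^{(n)}(\chi^\eta)/\sqrt{n!}$ extend holomorphically to a fixed open rectangle $O\supset[0,1]$, with $|F_n|\le C^{n+1}$.

Suppose that $|F_n|^{1/n}\to0$ on a subset of $[0,1]$ of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $E$ of positive measure. Such a set is not polar, so its harmonic measure in $O\setminus E$ is at least some $h>0$ on a fixed contour surrounding $[0,1]$. The two-constants theorem \cite[Section 4.3]{Ra} gives
\[
|F_n|\le(\max_E|F_n|)^h\,C^{(n+1)(1-h)}
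\]
on this contour. By Cauchy's formula, $|F_n'(0)|^{1/n}\to0$, contrary to Lemma \ref{lem_lin}. So $\chi^\eta$ satisfies \eqref{sharp} for almost every $\eta\in[0,1]$. Letting $\eta\to1$ proves density.

If the series converges for some $\delta>0$, the utility belongs to one of the closed sets $\{|v^{(n)}|\le m^{n+1}\text{ for all }n\}$, $m\in\mathbb N$. By the density just proved, these sets have empty interior.\qed

\section{Exact Summation of the Expansion}\label{sec_sum}

In this section Assumptions \ref{ass_U} and \ref{ass_global} hold. We regard $a$ and $\delta$ in \eqref{main} as independent complex parameters in
\[
\Omega=\big\{(a,\delta):\ \re(1/\delta)>1/\delta_0,\ \ |a|<\rho_0s\big\},\qquad s=\sqrt{\re\delta},
\]
where $\delta_0\le1$ will be chosen small. On $\Omega$,
\begin{equation}\label{small}
s^2\le|\delta|<\delta_0,\qquad|\delta|<s\sqrt{\delta_0}.
\end{equation}

\begin{rem}
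The principal part of the equation, linearized at the frozen solution, is parabolic when $\re\delta>(\re a)^2$. If $a=\rho\sqrt\delta$ with real $\rho\neq0$, this requires $\tan^2(\frac12\arg\delta)<1-\rho^2$. That sector is too narrow for the Nevanlinna--Sokal criterion. On $\Omega$, parabolicity holds over the whole disc in $\delta$.
\end{rem}

\subsection{Solution for Complex Parameters}

Write $\nabla_s=(\partial_y,s\partial_z)$. With $B$ ranging over the unit discs of the real $(y,z)$-plane, define
\[
\ul f_{m,p}=\sup_B\|f\|_{L^p(0,T;H^m(B))},\qquad
\|\phi\|_{\mc X}=\ul\phi_{4,\infty}+\ul{\nabla_s\phi}_{4,2},\qquad
\|f\|_{\mc Y}=\ul f_{3,\infty}+\ul f_{4,2}.
\]
The norm of $\mc X$ depends on $s>0$, but its topology does not. We use the Sobolev and Moser inequalities
\begin{equation}\label{moser}
\|\phi\|_{L^\infty C_b^2}\le C\ul\phi_{4,\infty},\qquad
\ul{fh}_{4,2}\le C\big(\|f\|_\infty\ul h_{4,2}+\|h\|_\infty\ul f_{4,2}\big).
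\end{equation}
In particular, $\mc Y$ is a Banach algebra up to a constant in the norm. Also $\|\nabla_s\phi\|_{\mc Y}\le C\|\phi\|_{\mc X}$. By Proposition \ref{prop_frozen} and Cauchy's estimates, $\pz_y$, $1/\pz_y$, $\pz_z$ and $\pz_{zz}$ are bounded together with their $(y,z)$-derivatives up to order four. Put $\theta_0=\lambda/\pz_y\ge1/C$.

\begin{lem}\label{lem_energy}
Let the vector field $b$ and its $(y,z)$-derivatives up to order four be bounded uniformly on $\Omega$, and let
\[
\mc P\phi=\phi_\tau-\partial_y\big(\tfrac12\theta_0^2\phi_y+ag\theta_0\phi_z\big)-\tfrac\delta2\partial_z(g^2\phi_z)-b\cdot\nabla_s\phi .
\]
If $\sum_i\ul{f_i}_{4,2}<\infty$, the problem $\mc P\phi=f_0+\partial_yf_1+s\partial_zf_2$, $\phi|_{\tau=0}=0$, has a unique solution in $\mc X$. It satisfies $\|\phi\|_{\mc X}\le C\sum_i\ul{f_i}_{4,2}$, with $C$ independent of $(a,\delta)\in\Omega$ and of $\delta_0\le1$.
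\end{lem}

The proof is in Appendix \ref{app_energy}.

\begin{prop}\label{prop_complex}
If $\delta_0$ is small, then \eqref{main} has a classical solution $\psi$ for every $(a,\delta)\in\Omega$. The function $\psi-\pz$ is holomorphic on $\Omega$ with values in $\mc X$, and $\|\psi-\pz\|_{\mc X}\le C$, $\re\psi_y\ge1/C$. For $N\ge1$ with $\omega=A\sqrt{N|\delta|}\le1$,
\begin{equation}\label{compare}
\|\psi-\psi^N\|_{\mc X}\le C\omega^{N+1}.
\end{equation}
For real $(a,\delta)$, $\psi$ is regular on $\RR$.
\end{prop}

\begin{proof}
\emph{Existence.} For $p=(p_1,p_2)$, put
\[
F(p)=-\frac{(\lambda-(a/s)gp_2)^2}{2p_1},\qquad G(p)=(1-p_1)F(p).
\]
Then \eqref{Ndiv} reads
\[
\mc N[\psi]=\partial_yF(\nabla_s\psi)+G(\nabla_s\psi)+\tfrac\delta2\partial_z(g^2\psi_z)+\delta\big((c-gg')\psi_z-\tfrac12g^2\psi_z^2\big).
\]
Write $\psi=\pz+\phi$ and $\nabla_s\psi=p^0+h$, where $p^0=(\pz_y,0)$ and $h=\nabla_s\phi+(0,s\pz_z)$. Let $F^{[2]}(h)$ and $G^{[2]}(h)$ be the remainders of the first order Taylor expansions at $p^0$. We have $F_p(p^0)=(\frac12\theta_0^2,(a/s)g\theta_0)$. With $b=G_p(p^0)$ in Lemma \ref{lem_energy}, we obtain
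\begin{equation}\label{split}
\mc R[\psi]=\mc P\phi-f_0(\phi)-\partial_yf_1(\phi),
\end{equation}
where
\begin{align*}
f_1(\phi)&=sF_{p_2}(p^0)\pz_z+F^{[2]}(h),\\
f_0(\phi)&=sG_{p_2}(p^0)\pz_z+G^{[2]}(h)+\tfrac\delta2\partial_z(g^2\pz_z)+\delta\big((c-gg')\psi_z-\tfrac12g^2\psi_z^2\big).
\end{align*}
Since $|a/s|<1$, the remainders are power series in $h$ that start with quadratic terms and converge in a fixed ball of $\mc Y$, uniformly on $\Omega$. For the last term of $f_0$, use \eqref{moser} together with
\[
\|\phi_z\|_\infty\le C\|\phi\|_{\mc X},\qquad|\delta|\ul{\phi_z}_{4,2}\le\sqrt{\delta_0}\,\|\phi\|_{\mc X}.
\]
The second inequality follows from \eqref{small}. Thus, on a small ball $\|\phi\|_{\mc X},\|\tilde\phi\|_{\mc X}\le\eta$,
\[
\ul{f_i(0)}_{4,2}\le C\sqrt{\delta_0},\qquad
\ul{f_i(\phi)-f_i(\tilde\phi)}_{4,2}\le C(\eta+\sqrt{\delta_0})\|\phi-\tilde\phi\|_{\mc X}.
\]
Choose $\eta$ small and then $\delta_0$ small. By Lemma \ref{lem_energy}, $\mc T\phi=\mc P^{-1}(f_0(\phi)+\partial_yf_1(\phi))$ is a $\frac12$-contraction of this ball, with $\|\mc T0\|_{\mc X}\le\eta/4$. Its fixed point solves \eqref{main}, and $\re\psi_y\ge1/C$ by \eqref{moser}.

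\emph{Holomorphy and regularity.} The factors $s$ cancel in $\mc P$, $f_0$ and $f_1$, so these depend holomorphically on $(a,\delta,\phi)$. Lemma \ref{lem_energy} and a Neumann series show that $\mc P^{-1}$ is holomorphic in $(a,\delta)$. The iterates $\mc T^n0$ are therefore holomorphic, and they converge locally uniformly in $\mc X$. By the equation, $\ul{\phi_\tau}_{2,\infty}<\infty$. Interpolation with $\ul\phi_{4,\infty}<\infty$ shows that the space derivatives of $\phi$ up to order two are jointly continuous. Hence so is $\phi_\tau$. For real parameters the iterates are real, and $\psi$ is regular.

\emph{Accuracy.} Take $\eps=\sqrt\delta$ and $\rho=a/\eps$, so that $|\rho|<1$. Let $\phi^N=\psi^N-\pz$. Elements of $\mc D$ have five bounded $y$-derivatives. Lemma \ref{lem_trunc} and Cauchy's estimates in $z$ thus give $\|\phi^N\|_{\mc X}\le C|\eps|$, which is at most $\eta$ if $\delta_0$ is small. Put
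\[
q(\tau,y,z)=\int_0^\infty e^{-u}\,\mc R[\psi^N](\tau,y+u,z)\ud u,\qquad\text{so that}\qquad\mc R[\psi^N]=q-q_y .
\]
The function $q$ has one more $y$-derivative than $\mc R[\psi^N]$. By \eqref{trunc} and Cauchy's estimates, $\ul q_{4,2}\le C\omega^{N+1}$. Now \eqref{split} and Lemma \ref{lem_energy} give $\|\phi^N-\mc T\phi^N\|_{\mc X}\le C\omega^{N+1}$. Since $\mc T$ is a $\frac12$-contraction, \eqref{compare} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sum}}

We use the following classical result.

\begin{theo}[Nevanlinna \cite{Ne}, Sokal \cite{So}]\label{thm_NS}
Let $f$ be holomorphic in $\{\re(1/\delta)>1/\delta_0\}$, and suppose that $|f(\delta)-\sum_{k<m}f_k\delta^k|\le CA_1^mm!|\delta|^m$ there, for all $m$. Then $B(u)=\sum f_ku^k/k!$ converges for $|u|<1/A_1$ and extends holomorphically to $\{\operatorname{dist}(u,[0,\infty))<1/A_1\}$. It satisfies $|B(u)|\le C'e^{|u|/\delta_0}$ wherever this distance is at most $1/(2A_1)$. For $0<\delta<\delta_0$, we have $f(\delta)=\int_0^\infty e^{-u}B(\delta u)\ud u$.
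\end{theo}

Let $\psi$ be the solution of Proposition \ref{prop_complex}. For real parameters, Lemma \ref{lem_ver}(iii) shows that $V^\delta=v[\psi]$ and that $\theta^\delta=\theta[\psi]$ is optimal. Fix $(t,x,z)$, and let $f(a,\delta)$ be either $v[\psi]/|U(x)|$ or $\theta[\psi]$. Let $f_{j,k}$ be the corresponding formal coefficients. The function $f$ is holomorphic and bounded on $\Omega$, and for all $N\ge1$,
\begin{equation}\label{allN}
\Big|f(a,\delta)-\sum_{j+2k\le N}f_{j,k}a^j\delta^k\Big|\le C\omega^{N+1},\qquad\omega=A\sqrt{N|\delta|}.
\end{equation}
For $\omega\le1$, this follows from \eqref{compare}, \eqref{moser} and \eqref{trunc}. For $\omega>1$, it holds because $|f|\le C$ and, by \eqref{coef}, the terms of order $n\le N$ contribute at most $C2^{-n}\omega^{N+1}$. All constants are independent of $(t,x,z)$.

Expand $f=\sum_jf_j(\delta)a^j$ in the disc $|a|<\rho_0s$. Each $f_j$ is holomorphic in $\{\re(1/\delta)>1/\delta_0\}$, and
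\begin{equation}\label{geom}
|f_j(\delta)|\le C(\rho_0s)^{-j}.
\end{equation}
Fix $j\ge0$ and $m\ge1$, and take $N=2m+2j-1$ in \eqref{allN}. By \eqref{small}, the circle $|a|=\rho_0|\delta|$ lies in $\Omega$. Cauchy's formula on this circle gives
\[
\Big|f_j(\delta)-\sum_{k:\,j+2k\le N}f_{j,k}\delta^k\Big|\le C\rho_0^{-j}\big(2A^2(m+j)\big)^{m+j}|\delta|^m .
\]
The sum contains every $k<m$. Since \eqref{coef} holds for complex $|\rho|\le1$, we also have $|f_{j,k}|\le C(A\sqrt n/2)^n$ with $n=j+2k$. So the terms with $k\ge m$ obey the same bound as the remainder. Using $(m+j)^{m+j}\le(2e)^{m+j}m!\,j!$, we conclude that
\[
\Big|f_j(\delta)-\sum_{k<m}f_{j,k}\delta^k\Big|\le C_jA_1^mm!|\delta|^m,\qquad A_1=4eA^2 .
\]
The case $m=0$ follows from $m=1$. Neither $A_1$ nor $\delta_0$ depends on $j$. Theorem \ref{thm_NS} and \eqref{geom} now prove (i), both for the value and for the strategy.

For (ii) we use the classical conversion of a Borel sum into a factorial series \cite{Ne}. Let $B$ be the Borel transform of $f_j$, and set $L=4A_1$. The map $w\mapsto u=-L^{-1}\log(1-w)$ sends the unit disc to within distance $2/L=1/(2A_1)$ of $[0,\infty)$. The generating function of the Stirling numbers gives
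\[
B(u)=\sum_mb_mw^m,\qquad b_m=\frac1{m!}\sum_{k\le m}{m\brack k}L^{-k}f_{j,k}.
\]
We have $|B(u)|\le C_j|1-w|^{-1/(L\delta_0)}$. Cauchy's estimate on $|w|=1-1/m$ yields $b_m=O(m^{1/(L\delta_0)})$. On the other hand, for fixed $\delta$,
\[
\int_0^\infty e^{-u}(1-e^{-L\delta u})^m\ud u=\prod_{i=1}^m\frac{iL\delta}{1+iL\delta}=O(m^{-1/(L\delta)}).
\]
If $1/\delta>1/\delta_0+L$, we may therefore integrate term by term. After decreasing $\delta_0$, this proves \eqref{factorial} and its analogue for $\theta^\delta$.\qed

\begin{rem}
By \eqref{allN}, $|\theta^\delta-\theta^{(0)}|\le C\sqrt\delta$ uniformly in $(t,x,z)$. Under the present assumptions, this answers the question in \cite{FH} of whether the optimal strategy converges.
\end{rem}

\subsection{Continuation Beyond the Slow Regime}

\begin{theo}\label{thm_cont}
Under Assumptions \ref{ass_U} and \ref{ass_global}, for each $\rho\in(-1,1)$ there is $\delta^*\in(0,\infty]$ with the following properties.
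\begin{enumerate}[(i)]
\item For $0<\delta<\delta^*$ there is an optimal feedback $x\theta^\delta/\sigma$ with $\inf\theta^\delta>0$. Both $V^\delta(t,x,z)$ and $\theta^\delta(t,x,z)$ are real analytic in $\delta\in(0,\delta^*)$.
\item If $\delta^*<\infty$, then $\inf_{t,x,z}\theta^\delta\to0$ as $\delta\uparrow\delta^*$.
\item If $\rho=0$, then $\delta^*=\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
Replacing $z$ by $\int^z\!\ud z'/g(z')$, we may assume that $g=1$ and that $\lambda,c$ are bounded with all their derivatives. Let $\mc Z$ be the parabolic H\"older space of order $2+\frac12$ on $[0,T]\times\RR^2$. Let $\mc S$ be the set of $\delta>0$ for which \eqref{main} has a real solution with $\psi-\psi_U\in\mc Z$, $\inf\psi_y>0$ and $\inf\theta[\psi]>0$. By Lemma \ref{lem_ver}(iii), such a solution equals $-\log V_x^\delta$, so it is unique. At this solution the equation is uniformly parabolic, because the principal matrix in \eqref{Nnondiv} has determinant $\frac14\delta(1-\rho^2)\theta^2$.

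We use the Schauder theory for the Cauchy problem \cite[Theorem IV.5.1]{LSU}. For small $\delta$, the solution of Proposition \ref{prop_complex} has $\inf\theta>0$. Its gradient is Lipschitz in the parabolic metric, so $\psi-\psi_U\in\mc Z$. Thus $\mc S$ contains all small $\delta$. By the analytic implicit function theorem, $\mc S$ is open and $\psi-\psi_U\in\mc Z$ is analytic in $\delta\in\mc S$. Taking $(0,\delta^*)$ to be the first component of $\mc S$ proves (i).

Next we bound the gradient by Bernstein's method. Let $\mc A$ be the linearization of $\mc R$ at $\psi$. It is parabolic, with bounded coefficients and no term of order zero. By interior regularity we may differentiate the equation for $\tau>0$. For $p=\psi_y$ and $q=\psi_z$, we get
\[
\mc Ap=0,\qquad\mc Aq=\lambda'\big((p-1)\theta-\theta_y\big)+\delta c'q .
\]
The maximum principle gives
\begin{equation}\label{RRA}
\inf\psi_U'\le p\le\sup\psi_U'.
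\end{equation}
Since $a^2\le\delta$ and $p\theta_y=-(\theta p_y+ap_z)$,
\[
\mc A(p^2)=-\big(\theta^2p_y^2+2a\theta p_yp_z+\delta p_z^2\big)\le-p^2\theta_y^2 .
\]
For $\delta$ in a bounded range we have $|\theta|\le C(1+|q|)$, and hence $\mc A(p^2\pm q)\le C(1+|q|)$. The maximum principle and Gronwall's inequality give $|q|\le C$.

Suppose that $\delta^*<\infty$ and that $\inf\theta^{\delta_n}$ stays away from zero along a sequence $\delta_n\uparrow\delta^*$. The equations are then parabolic uniformly in $n$. Differentiating \eqref{Ndiv} shows that $p$ and $q$ solve equations of the form
\[
u_\tau=\operatorname{div}(\mathbf A\nabla u+\mathbf f),\qquad\mathbf A=\begin{pmatrix}\theta^2/2&a\theta\\0&\delta/2\end{pmatrix},
\]
with bounded $\mathbf f$ and Lipschitz initial values. The De Giorgi--Nash estimate \cite[Theorem III.10.1]{LSU} bounds $p$ and $q$ uniformly in a H\"older norm. Two applications of the Schauder estimate then bound $\psi-\psi_U$ in $\mc Z$. Passing to a locally convergent subsequence shows that $\delta^*\in\mc S$. This is impossible, since $\mc S$ is open, and (ii) follows.

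If $\rho=0$, then $\theta=\lambda/p\ge\inf\lambda/\sup\psi_U'$ by \eqref{RRA}. So (ii) implies (iii).
\end{proof}

\section{Two Examples}\label{sec_ex}

\subsection{The Chacko--Viceira Model}

The solvable example in \cite[Section 5]{FH} is the model of \cite{CV}, with
\[
\lambda(z)=\mu\sqrt z,\qquad g(z)=\beta\sqrt z,\qquad c(z)=m-z,\qquad \mu,\beta>0,\quad\beta^2\le2m .
\]
Assumption \ref{ass_local}(i) holds at every $z_0>0$, and $\lambda'g\ne0$. Assumption \ref{ass_local}(ii) follows from Jensen's inequality and the exponential moments of $Z$ computed in \cite[Section 5.1]{FH}. Thus all of Theorem \ref{thm_local} applies.

For power utility with risk aversion $\gamma$, equation \eqref{main} is solved by $\psi=\gamma y-h_1(\tau)z-h_0(\tau)$, where
\[
h_1'=\frac{1-\gamma}{2\gamma}(\mu+\rho\eps\beta h_1)^2+\eps^2\big(\tfrac12\beta^2h_1^2-h_1\big),\qquad h_0'=\eps^2mh_1,\qquad h_0(0)=h_1(0)=0 .
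\]
This solution is holomorphic in $\eps$ near zero, so the series \eqref{series} converges for small $\delta$. By Theorem \ref{thm_local}(iii), arbitrarily small changes of the utility make it diverge at a given point for every $\delta>0$.

If $\gamma<1$, these nearby utilities satisfy the conditions imposed on $U$ in \cite{FH}. Indeed, the risk tolerance is $R(x)=x/\psi_U'(\log x)$. It is strictly increasing when $\psi_U''$ is small, and $\partial_x^iR^i$ is bounded for $i\le5$.

\subsection{A Mean-Reverting Model with Bounded Coefficients}

Take $g=1$, $c(z)=-\tanh z$ and $\lambda(z)=\lambda_0+\lambda_1\tanh z$, with $\lambda_0>\lambda_1>0$. The factor is ergodic, and Assumption \ref{ass_global} holds on the strip $|\operatorname{Im}z|<1$. At any given $(t,x,z)$ with $t<T$, the series for the value diverges for a generic utility in $\mc U$. Yet for every utility in $\mc U$ and all sufficiently small $\delta$, formula \eqref{factorial} converges to the value, and its analogue converges to $\theta^\delta$. This applies in particular to the mixtures of two powers considered in \cite{FH}.

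\section{Conclusion}\label{sec_concl}

In nondegenerate analytic models, the slow factor expansion diverges for generic utilities in $\mc U$, and $\sqrt{n!}$ is the sharp rate of growth of its coefficients up to geometric factors. Under Assumptions \ref{ass_U} and \ref{ass_local}, truncation gives an exponentially accurate strategy. Under Assumptions \ref{ass_U} and \ref{ass_global}, resummation gives the exact solution for small $\delta$.

Three questions remain open. Theorem \ref{thm_sum} does not cover unbounded coefficients, such as those of Ornstein--Uhlenbeck or square-root factors. We do not know whether the rearrangement in powers of $\rho$ is necessary. Finally, Theorem \ref{thm_local}(iii) does not decide whether the series diverges for a prescribed utility, such as a given mixture of two powers.

\appendix
\section{Proof of Lemma \ref{lem_holder}}\label{app_holder}

The principal part of $\mc L$ is $\partial_\tau-\frac12\lambda^2(\pz_y)^{-2}\partial_y^2$. Make the change of variable $\xi=\pz(\tau,y)$. Since $\pz_y$, $1/\pz_y$, $\pz_{yy}$ and $\pz_\tau$ belong to $\mc E$, it preserves $\mc D$, $\mc E$ and both sides of \eqref{holder}, up to constants independent of $\Lambda\ge1$. The operator becomes $\partial_\tau-\frac12\lambda^2\partial_\xi^2-b\,\partial_\xi$, with $b\in\mc E$.

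First let $b=0$. The unique bounded solution of $\mc L\phi=f$ with zero initial value is $\phi(\tau)=\int_0^\tau k_u*f(\tau-u)\ud u$, where $k_u$ is the heat kernel. From $\|k_u\|_{L^1}=1$ and $\|k_u'\|_{L^1}\le Cu^{-1/2}$, we get
\[
\Lambda[\phi]_\Lambda+\sqrt\Lambda\,[\phi_\xi]_\Lambda\le C[f]_\Lambda .
\]
Since $k_u''$ and $k_u'''$ have integral zero, for $h\in C_b^{1/2}$ we have
\[
\|k_u''*h\|_\infty\le Cu^{-3/4}\|h\|_{C_b^{1/2}},\qquad\|k_u'''*h\|_\infty\le Cu^{-5/4}\|h\|_{C_b^{1/2}} .
\]
Apply this to $h=e^{-\Lambda\tau}\partial_\xi^jf(\tau-u)$, $j\le3$. It shows that $e^{-\Lambda\tau}\partial_\xi^{j+2}\phi$ is bounded by $C[f]_\Lambda$, and that its increment over a distance $d$ is at most
\[
C[f]_\Lambda\int_0^\infty\min(u^{-3/4},d\,u^{-5/4})\ud u\le C[f]_\Lambda\,d^{1/2}.
\]
Thus $[\phi_{\xi\xi}]_\Lambda\le C[f]_\Lambda$, and the equation bounds $[\phi_\tau]_\Lambda$.

For general $b$, the map $f\mapsto b\phi_\xi$ has norm at most $C\Lambda^{-1/2}$. A Neumann series gives invertibility and \eqref{holder} for $\Lambda\ge\Lambda_0$, with $\Lambda_0$ large. The norms $[\cdot]_\Lambda$ with $1\le\Lambda\le\Lambda_0$ are uniformly equivalent, which covers the remaining range.\qed

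\section{Proof of Lemma \ref{lem_energy}}\label{app_energy}

Let $w$ be any translate of $\exp(-\sqrt{1+y^2+z^2})$, so that $|\nabla w|\le w$. Write
\[
\|f\|_w^2=\sum_{|\beta|\le4}\int|\partial^\beta f|^2w\ud y\ud z .
\]
Since $|a|\le\rho_0s$ and $\re\delta=s^2$, every complex function $u$ satisfies
\begin{equation}\label{coercive}
\re\big(\tfrac12\theta_0^2|u_y|^2+ag\theta_0u_z\bar u_y+\tfrac\delta2g^2|u_z|^2\big)\ge\tfrac{1-\rho_0}2\big(\theta_0^2|u_y|^2+g^2s^2|u_z|^2\big)\ge|\nabla_su|^2/C .
\end{equation}
For fixed $(a,\delta)$, the form associated with $\mc P$ is therefore bounded on $H^1(w)$ and coercive up to a multiple of the $L^2(w)$ norm. Lions' theorem \cite[Chapter 3]{LM} gives a unique solution in $L^2(0,T;H^1(w))\cap C([0,T];L^2(w))$. By difference quotients, its derivatives up to order four lie in the same class. All translates of $w$ define the same spaces, and hence the same solution.

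For $|\beta|\le4$, put $u=\partial^\beta\phi$. Apply $\partial^\beta$ to the equation, multiply by $w\bar u$, integrate the divergence terms by parts once, and take real parts. The terms with two derivatives of $\phi$ of order five are those in \eqref{coercive}. Every other term quadratic in $\phi$ contains at most one such derivative. That derivative is either $u_y$, or $u_z$ multiplied by $a$, $s$ or $\delta$. Since $|a|,|\delta|\le s$, these terms are bounded by $C\|\phi\|_w(\|\nabla_s\phi\|_w+\|\phi\|_w)$. The source terms are bounded by $C\sum_i\|f_i\|_w(\|\nabla_s\phi\|_w+\|\phi\|_w)$. Summing over $\beta$ and using Young's inequality gives
\[
\frac{\mathrm d}{\mathrm d\tau}\|\phi\|_w^2+\frac1C\|\nabla_s\phi\|_w^2\le C\|\phi\|_w^2+C\sum_i\|f_i\|_w^2 .
\]
Covering the plane by unit discs shows that $\int_0^T\|f_i\|_w^2\ud\tau\le C\ul{f_i}_{4,2}^2$. Apply Gronwall's inequality and take the supremum over all translates of $w$.\qed

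\begin{thebibliography}{99}
\bibitem{CRSS} M.~Canalis-Durand, J.-P.~Ramis, R.~Sch\"afke and Y.~Sibuya. Gevrey solutions of singularly perturbed differential equations. \emph{J. Reine Angew. Math.} 518, 2000.
\bibitem{CV} G.~Chacko and L.~M.~Viceira. Dynamic consumption and portfolio choice with stochastic volatility in incomplete markets. \emph{Rev. Financ. Stud.} 18, 2005.
\bibitem{CT} O.~Costin and S.~Tanveer. Nonlinear evolution PDEs in $\RR^+\times\mathbb C^d$: existence and uniqueness of solutions, asymptotic and Borel summability. arXiv:math/0608290.
\bibitem{FH} J.-P.~Fouque and R.~Hu. Asymptotic optimal strategy for portfolio optimization in a slowly varying stochastic environment. \emph{SIAM J. Control Optim.} 55, 2017. arXiv:1603.03538.
\bibitem{FHS} J.-P.~Fouque, R.~Hu and R.~Sircar. Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. \emph{SIAM J. Financial Math.} 13, 2022. arXiv:2106.11510.
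\bibitem{FSZ} J.-P.~Fouque, R.~Sircar and T.~Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Math. Finance} 27, 2017.
\bibitem{KZ} S.~K\"allblad and T.~Zariphopoulou. Qualitative analysis of optimal investment strategies in log-normal markets. Preprint, 2014.
\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{LMZ} K.~Larsen, O.~Mostovyi and G.~\v Zitkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance Stoch.} 22, 2018.
\bibitem{LP} A.~L.~Lewis and D.~Pirjol. Proof of non-convergence of the short-maturity expansion for the SABR model. arXiv:2107.12439.
\bibitem{LM} J.-L.~Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer, 1972.
\bibitem{LMS} D.~A.~Lutz, M.~Miyake and R.~Sch\"afke. On the Borel summability of divergent solutions of the heat equation. \emph{Nagoya Math. J.} 154, 1999.
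\bibitem{Me} R.~C.~Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3, 1971.
\bibitem{MS} O.~Mostovyi and M.~S\^irbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.} 23, 2019.
\bibitem{MSZ} O.~Mostovyi, M.~S\^irbu and T.~Zariphopoulou. On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.
\bibitem{Ne} F.~Nevanlinna. Zur Theorie der asymptotischen Potenzreihen. \emph{Ann. Acad. Sci. Fenn. Ser. A} 12, 1918.
\bibitem{PM} R.~P\'erez-Marco. Convergence or generic divergence of the Birkhoff normal form. \emph{Ann. of Math.} 157, 2003.
\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{So} A.~D.~Sokal. An improvement of Watson's theorem on Borel summability. \emph{J. Math. Phys.} 21, 1980.
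\bibitem{Za} T.~Zariphopoulou. A solution approach to valuation with unhedgeable risks. \emph{Finance Stoch.} 5, 2001.
\end{thebibliography}
\end{document}
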